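# The Limit of Recategorization in Leader-Follower Elastic Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** LEASGD divides $m$ workers into leaders and followers according to their losses, assigns $p$ random leaders to each follower, and couples them with an elastic weight $\alpha$. We ask how much faster the workers could agree if the two pools were chosen by any other rule. We assume a shared isotropic quadratic loss, exact gradients and $\alpha<1/(p+1)$, and study the worst-case factor $r$ by which communication shrinks the root-mean-square disagreement per round. As $m\to\infty$, every rule has $r\ge 1-p\alpha-o(1)$, even if it sees all models. This bound is tight to first order in $\alpha$ for every fixed $p$ and dimension. For scalar models that start on one side of the optimum, ranking by loss in every round gives exactly $r=1-\alpha-o(1)$. In that setting ranking is asymptotically optimal for $p=1$, is $p$ times slower than the best rule for small $\alpha$, and is slower than random pools for every $p\ge3$.

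## 1 Introduction

Decentralized training replaces a parameter server with exchanges between workers, so its speed depends on who talks to whom. D-PSGD [3] fixes this in advance. LEASGD, proposed by Cheng et al. [1], lets the training decide: workers with low loss become leaders, the others become followers, and randomly matched leaders and followers exert the elastic force of EASGD [2] on each other. Cheng et al. argue that more leaders per follower give faster convergence. Their bound leaves open what the ranking contributes and whether other pools would do better.

Later work does not settle this. Leader SGD [4] and Adjacent Leader DSGD [5] prove convergence guarantees for other loss-driven updates. The spectral theory of randomized gossip [6] needs a topology that is independent of the models. For greedy partner selection, Üstebay et al. [7] limit the gain over random gossip to a factor of the maximum degree, but they compare two upper bounds and not the true rates.

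The closest lower bounds come from switched systems. The smallest-singular-value bound of Jungers and Mason [8] gives $r\ge1-(p+1)\alpha$ here. Dettmann et al. [9] refine that bound by volume arguments, for a controller that selects the whole update matrix. Neither argument uses the random matching between the pools.

We use this randomness to locate the limit. For a shared isotropic quadratic loss, exact gradients, $\alpha<1/(p+1)$ and many workers, we prove three results.

- No rule for choosing the pools improves on $1-p\alpha$.
- For scalar models on one side of the optimum, ranking by loss in every round achieves $1-\alpha$ and no better.
- In every fixed dimension, some rule attains $1-p\alpha$ to first order in $\alpha$.

The singular-value bound is attained forever if each pool starts at a single point and the pools never change. A better lower bound must therefore show that no rule can exploit such configurations from other starts. Our main observation is that, among many ordered points in the support of the population, a round can shrink at most one gap faster than $1-p\alpha$. As the number of points grows, this exception becomes negligible.

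## 2 Leader-Follower Averaging and Categorization Rules

### 2.1 Problem Setting

There are $m=(p+1)n$ workers with models $w^i_t\in\mathbb R^d$ and common loss $\frac\mu2\|w-w^*\|^2$. In each round, $n$ workers are followers. The other $pn$ are leaders and are assigned uniformly at random, $p$ to each follower. A follower $f$ and its leaders $i$ form a *star* and update by

$$w^i_{t+1}=w^i_t-\eta g^i_t+\eta\rho(w^f_t-w^i_t),\qquad w^f_{t+1}=w^f_t-\eta g^f_t+\eta\rho\sum_i(w^i_t-w^f_t),$$

where $g$ is the exact gradient. Cheng et al. print the update for one pair. The sum over $p$ leaders is the reading that matches the subsystems in their analysis.

Let $\gamma=\eta\mu<1$, $\alpha=\eta\rho/(1-\gamma)$, $\beta=p\alpha$ and $y^i_t=(w^*-w^i_t)/(1-\gamma)^t$. The update becomes

$$y^i_{t+1}=(1-\alpha)y^i_t+\alpha y^f_t,\qquad y^f_{t+1}=(1-\beta)y^f_t+\alpha\sum_i y^i_t.\tag{1}$$

**Throughout, $\alpha>0$ and $\alpha+\beta<1$.**

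The mean $\bar y$ is conserved. Writing $V_t=\frac1m\sum_i\|y^i_t-\bar y\|^2$, the error measure of [1], taken over all workers, is

$$d_t=\frac1m\sum_i\mathbb E\|w^i_t-w^*\|^2=(1-\gamma)^{2t}\big(\|\bar y\|^2+\mathbb EV_t\big).\tag{2}$$

The first term does not depend on the topology. In particular, the rate $O(h^t)$ with $h=p(1-\gamma)/(p+1)$, which [1] reads off its proposition, fails when $\bar y\ne0$ and $\gamma<1/(p+1)$. Communication can improve only $V_t$.

### 2.2 Categorization Rules

A *rule* chooses the follower set before the stars are drawn. It may use all current and past models and its own randomness. This includes rankings by exact, stale or privatized losses, with any recategorization interval. The *rate* of a rule is

$$r=\sup_{y_0}\ \limsup_{t\to\infty}\ (\mathbb EV_t)^{1/(2t)}.$$

For $d=1$, the *ranking rule* makes the $n$ smallest values of $y_t$ the followers in every round, with ties broken arbitrarily. This is the rule of LEASGD when all $w^i_0\ge w^*$, since then $y^i_t\le0$ for all $t$ and smaller $y$ means larger loss. The other side of $w^*$ is symmetric. Because (1) commutes with translations, this condition does not restrict the initial disagreement.

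## 3 Analysis

All proofs are in the Supplementary Material.

**Model-independent baseline.** We start with a routine calculation for comparison.

**Proposition 1.** *Uniformly random pools have*

$$r^2=\frac{n\,[1+(p-1)(1-\alpha)^2+(1-\alpha-\beta)^2]-1}{m-1}.$$

*Every rule that does not depend on the models has $r\ge[(1-\alpha)^{p-1}(1-\alpha-\beta)]^{n/(m-1)}$.*

As $m\to\infty$, both rates equal $1-\frac{2p}{p+1}\alpha+O(\alpha^2)$.

**Lower bound for every rule.** Our main result limits what any use of the models can add.

**Proposition 2.** *For all $p\ge1$, $0<\alpha<1/(p+1)$ and $\epsilon>0$, there is $m_0$ such that, for $m\ge m_0$, every rule in every dimension has*

$$r\ge1-p\alpha-\epsilon.$$

The bound does not rely on an unusual start. It holds from every start that is not close to two tight clusters of sizes $pn$ and $n$, in a sense made precise in Supplement C.

**Rate of loss ranking.** For the rule of LEASGD, the limiting rate can be determined exactly.

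**Proposition 3.** *Let $d=1$, $p\ge1$, $0<\alpha<1/(p+1)$ and $\epsilon>0$. Under the ranking rule, every round multiplies $\max_i y^i-\min_i y^i$ by at most $1-\alpha$. For all sufficiently large $m$,*

$$1-\alpha-\epsilon\le r\le1-\alpha.$$

A server that pulled every worker toward the exact mean with weight $\alpha$ would also give $1-\alpha$. For $p=1$, ranking therefore matches a server and improves on the limiting random-pool rate $\sqrt{(1-\alpha)^2+\alpha^2}$. By Proposition 2, it is asymptotically optimal.

Additional leaders, however, leave the rate of ranking unchanged. By Proposition 1, random pools are strictly faster for large $m$ when $\alpha<2(p-1)/(p^2+2p-1)$. For $p\ge3$, this covers every $\alpha<1/(p+1)$.

**A matching rule.** A different choice of pools does benefit from additional leaders.

**Proposition 4.** *For all $p\ge1$, $d\ge1$ and $\epsilon>0$, there are $\alpha_0>0$ and $m_0$ such that, for $\alpha\le\alpha_0$ and $m\ge m_0$, some rule has*

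$$r\le1-(p-\epsilon)\alpha.$$

The rule first concentrates the disagreement on a small group of workers. It then makes that group followers almost all the time, and slightly correlates the roles so that the disagreement stays concentrated. Table 1 compares the results.

| Choice of pools | Speed $(1-r)/\alpha$ |
|---|---|
| Loss ranking ($d=1$) | $1$ |
| Best model-independent rule | $2p/(p+1)$ |
| **Best rule (any fixed $d$)** | $p$ |
| Singular-value bound [8] | at most $p+1$ |

*Table 1: Speeds as $m\to\infty$ and then $\alpha\to0$.*

**Scope.** The results concern the noise-free rate in expectation and make no claim about the privacy trade-off. The thresholds on $m$ in Propositions 2 and 3 come from compactness and are not explicit. The rule in Proposition 4 reads the models and serves to prove tightness; it is not a practical protocol. Except when $p=d=1$, we determine the optimal rate only to first order in $\alpha$.

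## Supplementary Material

### A Proof of Proposition 1

A round multiplies each coordinate vector by $W=I-\alpha\mathcal L$, where $\mathcal L$ is the Laplacian of the stars. On each star, $W$ has eigenvalues $1$, $1-\alpha$ (with multiplicity $p-1$) and $1-\alpha-\beta$.

For uniform pools, $\mathbb EW^2$ commutes with all permutations. It therefore acts on zero-sum vectors as the scalar $(\operatorname{tr}W^2-1)/(m-1)$, which gives the first claim.

On zero-sum vectors, a product of $t$ rounds has determinant $[(1-\alpha)^{p-1}(1-\alpha-\beta)]^{nt}$. Its Frobenius norm is at least the $(m-1)$-th root of this number. For a model-independent rule, the law of the product does not depend on the start. Summing $\mathbb EV_t$ over an orthonormal basis of starts gives the second claim. ∎

### B Infinite Populations

Let $\lambda$ and $\varphi$ be probability laws on $[0,1]$, describing the leader and follower pools. The population has law $\nu=(p\lambda+\varphi)/(p+1)$. For independent $X_1,\dots,X_p\sim\lambda$ and $Z\sim\varphi$, define

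$$\mathcal T(\lambda,\varphi)=\tfrac p{p+1}\,\mathrm{Law}\big((1-\alpha)X_1+\alpha Z\big)+\tfrac1{p+1}\,\mathrm{Law}\Big((1-\beta)Z+\alpha\sum_jX_j\Big).$$

Let $S$ and $S'$ be the supports of $\nu$ and $\nu'=\mathcal T(\lambda,\varphi)$.

Suppose $x$ lies in the support of one pool and $z$ in the support of the other. Then $x+\theta(z-x)\in S'$, where $\theta=\alpha$ if $x$ is a leader and $\theta=\beta$ if $x$ is a follower. We call this *moving $x$ toward $z$*.

**Lemma 1.**

*(a) For any $x_0<\dots<x_J$ in $S$, there are $x'_0<\dots<x'_J$ in $S'$ such that each gap is at least $1-\beta$ times the old gap, except for at most one, which is $1-\alpha-\beta$ times the old gap. In particular, $|S'|\ge|S|$.*

*(b) If $2\le|S|=|S'|<\infty$, then one pool lies strictly below the other, and a pool with population share $p/(p+1)$ is a point mass.*

*(c) If $|S'|\le2$, then both pools are point masses.*

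*Proof.* (a) Label each $x_j$ with a pool whose support contains it. If all labels agree, move all points toward one point of the other pool. Every gap is then multiplied by $1-\theta\ge1-\beta$.

Otherwise, choose $k$ such that $x_k$ and $x_{k+1}$ have different labels. For $j\le k$, move $x_j$ toward the nearest oppositely labelled point on its right. For $j>k$, use the nearest one on its left. Gap $k$ is multiplied by $1-\alpha-\beta$.

Consider a gap $j<k$. If its endpoints have the same label, they move toward the same point, and the gap is multiplied by $1-\theta$. If they have different labels, $x_j$ covers a fraction $\theta\le\beta$ of the gap while $x_{j+1}$ moves right. The gaps $j>k$ are symmetric.

(b) Apply this construction to all $N=|S|$ points. We find an additional point of $S'$ unless the conclusion holds.

First suppose that some $x_k$ lies in both supports. Give it both labels and keep it fixed, by moving it toward itself. Move the other points in the direction of $x_k$, as in (a). This gives $N$ distinct points. Moving $x_k$ toward a neighbor gives a further point strictly between $x_k$ and the image of that neighbor, because $\alpha+\beta<1$. Hence the supports are disjoint.

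Next suppose that the label changes at two gaps $i<k$. Use the construction in (a) for $k$. Moving $x_{i+1}$ toward $x_i$ gives a further point strictly between $x'_i$ and $x'_{i+1}$. Hence one support $B$ lies strictly below the other support $A$.

Let $\theta_A,\theta_B$ be the weights of the two pools. The set $S'$ contains

$$P=(1-\theta_B)B+\theta_BA\quad\text{and}\quad Q=(1-\theta_A)A+\theta_AB.$$

Since $\theta_A+\theta_B<1$, we have $\max P<\max Q$ and $\min P<\min Q$. Therefore $|P|,|Q|\le N-1=|A|+|B|-1$.

Suppose $|A|,|B|\ge2$, and let $g_A,g_B$ be their lowest gaps. We obtain an increasing list of $N-1$ elements of $P$ by advancing through $A$ and then through $B$, or in the opposite order. The two lists must coincide, so $(1-\theta_B)g_B=\theta_Bg_A$. The same argument for $Q$ gives $(1-\theta_A)g_A=\theta_Ag_B$. Multiplying these equations gives $\theta_A+\theta_B=1$, which is false. So one pool is a point mass.

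It remains to exclude the case where $p\ge2$, the followers form a point mass, and the leaders take $N-1\ge2$ values. The followers then have at least $p(N-2)+1\ge N$ images, and an extreme leader image lies beyond all of them. Again $|S'|>N$.

(c) By (a), $|S|\le2$. If $|S|=2$, apply (b). ∎

An *orbit* is a sequence $(\lambda_t,\varphi_t)$ whose population laws satisfy $\nu_{t+1}=\mathcal T(\lambda_t,\varphi_t)$. Write $S_t$ for the support of $\nu_t$. An orbit is *rigid* if all its pools are point masses. It is *sorted* if $\max\operatorname{supp}\varphi_t\le\min\operatorname{supp}\lambda_t$ for every $t$.

**Lemma 2.** *Every non-rigid orbit has $\liminf_t(\operatorname{diam}S_t)^{1/t}\ge1-\beta$.*

*Proof.* Suppose $|S_t|$ is bounded. By Lemma 1(a) it is eventually constant, and by (c) the constant is at least 3. By (b), at every late time the pools are separated and an extreme point of $S_t$ has mass $p/(p+1)$.

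The lowest point of $S_{t+1}$ is reached only by members of the lower pool, and only when the member and all its partners are at the minima of their pools. One pool has at least two atoms, so this point has mass less than $p/(p+1)$. The same holds for the highest point. This contradicts (b) at time $t+1$.

Thus, for every $J$, some $S_t$ contains $J+1$ points. By (a), the product of their $J$ gaps is afterwards multiplied by at least $(1-\beta)^{J-1}(1-\alpha-\beta)$ per round. The diameter is at least the geometric mean of the gaps. Letting $J\to\infty$ proves the lemma. ∎

**Lemma 3.** *Every sorted non-rigid orbit has $\liminf_t(\operatorname{diam}S_t)^{1/t}\ge1-\alpha$.*

*Proof.* Define the *depth* of $y$ at time $t$ as $D=(\max S_t-y)/(1-\alpha)^t$. Let $G_t$ be the least depth in the support of $\varphi_t$, so that all leaders have depth at most $G_t$. It suffices to show that $\liminf G_t^{1/t}\ge1$.

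Put $s=\alpha/(1-\alpha)$ and $\omega=1-ps>0$. We have $\max S_{t+1}=(1-\alpha)\max S_t+\alpha\max\operatorname{supp}\varphi_t$. The new depths of a leader and a follower are therefore

$$D_i'=D_i+s(D_f-G_t),\qquad D_f'=\omega G_t+s\sum_iD_i+(\omega+s)(D_f-G_t).\tag{3}$$

Let $\pi_t(x)=\nu_t(D\le x)$. The depth of a leader never decreases. A follower lands at depth at least $\omega G_t$, and it can land at depth at most $x<G_t$ only if one of its $p$ leaders has depth at most $x$. Hence

$$\pi_{t+1}(x)\le\pi_t(x)\ \text{ if }x<\omega G_t,\qquad \pi_{t+1}(x)\le2\pi_t(x)\ \text{ if }x<G_t.\tag{4}$$

Let $a_t=\pi_t(0)$. By (3), $a_{t+1}=a_t\,\varphi_t(D=G_t)$ if $G_t>0$, and $1-a_{t+1}=(p+1)(1-a_t)$ if $G_t=0$. Thus $a_t$ is nonincreasing. The orbit is not rigid, so $a_0<1$, and the second case occurs only finitely often. Choose $t_0$ with $G_t>0$ for all $t\ge t_0$.

Suppose that $\liminf c^tG_t=0$ for some $c>1$. Call $t>t_0$ a *record* if $c^tG_t\le c^uG_u$ for all $u\in[t_0,t]$. There are infinitely many records, and $G_t\to0$ along them. Fix an integer $K$ with $c^{-K}<\omega$. For a record $t$ and $u\in[t_0,t]$, (4) gives

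$$\tfrac p{p+1}\le\pi_t(G_t)\le2^K\pi_u(G_t).$$

Letting $t\to\infty$ along records gives $a_u\ge2^{-K-1}$. So $a_t$ has a positive limit, and

$$\varphi_t(D=G_t)=a_{t+1}/a_t\to1.\tag{5}$$

Now let $t\to\infty$ along records, and write $z=G_t$ and $G=G_{t-1}$, so that $z<G$. By (5), $\nu_t$ has mass $o(1)$ deeper than $z$, and mass at least $\frac1{p+1}-o(1)$ at depth $z$.

A follower of round $t-1$ whose leaders all have depth at least $z$ lands at depth at least $\omega G+(1-\omega)z>z$. Therefore $\lambda_{t-1}(D\ge z)=o(1)$. By (3) and (5), all but $o(1)$ of the leaders keep their depth, so the leaders contribute only $o(1)$ to depth $z$. It follows that a follower lands at depth $z$ with probability $1-o(1)$.

A follower also lands at depth $\omega G$ with probability exactly $\varphi_{t-1}(D=G)\,\lambda_{t-1}(D=0)^p$, which is bounded away from zero. Hence $z=\omega G$ at late records, and $\lambda_{t-1}(D=0)\to1$ along them. The limit of $a_t$ is therefore $p/(p+1)$.

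For $t\ge t_0$ we have $a_t\le p/(p+1)$, so monotonicity forces equality. Both pools are then point masses for all $t\ge t_0$. Applying Lemma 1(c) backwards in time shows that the orbit is rigid, a contradiction. ∎

Let $\Delta(\nu)$ be the largest distance between the means of $\lambda$ and $\varphi$ over all decompositions $\nu=(p\lambda+\varphi)/(p+1)$. It is attained when $\varphi$ is the lowest or the highest $1/(p+1)$ of the mass, so $\Delta$ is weakly continuous. Also $\Delta(\nu)\le\operatorname{diam}S$, and equality forces $|S|\le2$.

**Lemma 4.** *There is $\delta=\delta(p,\alpha)\in(0,1/4]$ with the following property. If $R>0$ and $R'$ satisfy*

$$R\ge\operatorname{diam}S,\quad R'\ge\operatorname{diam}S',\quad \Delta(\nu)\ge(1-2\delta)R,\quad\Delta(\nu')\ge(1-2\delta)R',$$

*then $R'\le(1-\beta-\alpha/2)R$.*

*Proof.* Otherwise take counterexamples with $\delta\to0$, rescale them to $R=1$ and $S\subset[0,1]$, and pass to a weak limit. In the limit, $\Delta(\nu)=1$, $\Delta(\nu')=R'\ge\operatorname{diam}S'$ and $R'\ge1-\beta-\alpha/2$. Thus $|S'|\le2$. By Lemma 1(c) the pools are point masses, necessarily at distance 1. This gives $R'=1-\alpha-\beta$, a contradiction. ∎

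### C Proofs of Propositions 2 and 3

It suffices to follow one coordinate, treating the other coordinates as side information for the rule. Let $R_t=\max y_t-\min y_t$ be its range. The range never increases, and the variance of this coordinate lies between $R_t^2/(2m)$ and $R_t^2$. Write $\bar y_L$ and $\bar y_F$ for the pool means.

**Upper bound for ranking.** Let $c$ be the largest follower value. Since $\alpha+\beta<1$, all new values lie between $(1-\beta)\min y_t+\beta c$ and $(1-\alpha)\max y_t+\alpha c$. Using $c\ge\bar y_F$, we get

$$R_{t+1}\le(1-\alpha)R_t-(\beta-\alpha)(\bar y_F-\min y_t).\tag{6}$$

This proves the upper bounds in Proposition 3.

**Good states.** For $p=1$, the lower bound in Proposition 3 follows from Proposition 2. Two cases remain, and we treat them together. In each we define a target rate $r_0$ and an excess $e_t$, where $\nu_t$ is the empirical law of $y_t$.

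- *Case I (any rule):* $r_0=1-\beta$ and $e_t=R_t-\Delta(\nu_t)$.
- *Case II (ranking, $p\ge2$):* $r_0=1-\alpha$ and $e_t=\max y_t-\bar y_L$.

Call a state *good* if $e_t\ge\delta R_t>0$, with $\delta$ from Lemma 4. For $n\ge2$, the state $(1,0,\dots,0)$ is good in both cases. We prove the lower bounds from every good start.

**Typical runs.** Normalize the start to have minimum 0 and maximum 1, and let $\lambda_t,\varphi_t$ be the empirical laws of the pools. Call a run *typical* if the following two conditions hold.

1. For all $t,j\le\log m$, the $j$-th moments of $\nu_{t+1}$ and $\mathcal T(\lambda_t,\varphi_t)$ differ by at most $m^{-1/4}$.
2. In every round $t$, for one highest and one lowest worker, the average of the worker's partners is within $2^{t+2}\sigma$ of the mean of the opposite pool. Here $\sigma$ is the standard deviation of that pool. The two workers are selected before the stars are drawn, and in Case II the highest is a leader.

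A moment of $\nu_{t+1}$ is an average over the $n$ stars of numbers in $[0,1]$. Given the past, the leaders of any one or two stars are within total variation $O(1/n)$ of independent draws from $\lambda_t$. The conditional bias and variance are therefore $O(1/n)$.

By Chebyshev's inequality, condition 1 fails with probability $O(m^{-1/2}\log^2m)$, and condition 2 fails with probability at most $\sum_t2\cdot4^{-t-2}=1/6$. For large $m$, a run is thus typical with probability at least $1/2$, uniformly over rules and starts.

**Lemma 5.** *For each $\epsilon\in(0,r_0)$ there is $T$ such that, for $m\ge T$, every typical run from a good state has a time $t\in[1/\epsilon,T]$ at which the state is good and $R_t\ge(r_0-\epsilon)^t$.*

*Proof.* Otherwise there are counterexamples with $T\to\infty$ and $m\ge T$. Pass to a diagonal subsequence along which $\lambda_t$, $\varphi_t$, $\max y_t$ and $\min y_t$ converge for every $t$, and keep the same notation for the limits.

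By condition 1, the limiting pools form an orbit. In Case II it is sorted and satisfies (6). We have $e_0\ge\delta$ and $R_t\ge\operatorname{diam}S_t$. The second inequality may be strict, since extreme workers can have vanishing mass.

*Step 1: $\liminf R_t^{1/t}\ge r_0$.* For a non-rigid orbit this follows from Lemma 2 or Lemma 3.

Suppose the orbit is rigid, with atoms $u_t\ge v_t$. By condition 2, the partners of an extreme worker average, in the limit, to the atom of the opposite pool. Let the highest worker be at $u_t+x$, and let $\theta$ be its weight. If it belongs to the pool at $u_t$, it moves to $u_{t+1}+(1-\theta)x$. Otherwise it moves to $u_t+(1-\theta)x$, and $u_t\ge u_{t+1}$.

So $\max y_t-u_t$ is multiplied by at least $1-\beta$ per round, and the same holds for $v_t-\min y_t$. In Case I, $e_t$ is the sum of these two quantities. In Case II, $e_t$ is the first of them and $\theta=\alpha$. In both cases $R_t\ge e_t\ge r_0^t\delta$.

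*Step 2: $e_t>\delta R_t$ infinitely often.* Suppose that $e_t\le\delta R_t$ for all large $t$. In Case I, Lemma 4 gives $R_{t+1}\le(1-\beta-\alpha/2)R_t$ for all large $t$, which contradicts Step 1.

In Case II, call round $t$ *slow* if $R_{t+1}/R_t\ge1-\alpha-\delta(\beta-\alpha)$. All these ratios are at most $1-\alpha$, so Step 1 forces arbitrarily late pairs of consecutive slow rounds. In a slow round, (6) gives $\bar y_F-\min y_t\le\delta R_t$. Together with $e_t\le\delta R_t$, this gives $\Delta(\nu_t)\ge(1-2\delta)R_t$. By Lemma 4, the first round of a late pair has ratio less than $1-\beta$. A slow round has ratio at least $1-\beta$, a contradiction.

By the two steps, some $t\ge1/\epsilon$ satisfies $e_t>\delta R_t$ and $R_t>(r_0-\epsilon)^t$. Both inequalities are strict, so they also hold for all late runs of the subsequence. Those runs are then not counterexamples. ∎

**Conclusion.** From a good state, wait for the first time described in Lemma 5, renormalize, and repeat. Given the past, each stage succeeds with probability at least $1/2$. A successful stage lasts between $1/\epsilon$ and $T$ rounds.

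With probability at least $2^{-\lceil\epsilon t\rceil}$, the first $\lceil\epsilon t\rceil$ stages all succeed, and then one of them ends in $[t,t+T]$. Since the range is nonincreasing,

$$\mathbb EV_t\ge\frac{R_0^2}{2m}\,2^{-\lceil\epsilon t\rceil}\,(r_0-\epsilon)^{2(t+T)}.$$

Hence $r\ge2^{-\epsilon/2}(r_0-\epsilon)$ for all sufficiently large $m$. As $\epsilon$ is arbitrary, both propositions follow. ∎

### D Proof of Proposition 4

For $p=1$, random pools suffice by Proposition 1. Let $p\ge2$. Center the configuration, and regard its $d$ coordinates as zero-sum vectors in $\mathbb R^m$ with inner product $\langle x,y\rangle=\frac1m\sum_ix_iy_i$. We design a random sequence of pools for one window of rounds.

**Step 1: Available operators.** For $\chi\in[0,1]^m$ with $\sum_i\chi_i=n$, define a symmetric operator $\mathcal L_\chi$ on zero-sum vectors by

$$\langle x,\mathcal L_\chi x\rangle=\langle x,x\rangle+(p-1)\langle\chi x,x\rangle+2(p+1)\langle\chi,x\rangle^2,\tag{7}$$

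where $\chi x$ is the entrywise product. If $\chi$ is the indicator of the follower set $F$, then (7) equals $\frac1{mn}\sum_{i\notin F,\,f\in F}(x_i-x_f)^2$. So $\mathcal L_\chi$ is the expected Laplacian of the stars.

For general $\chi$ we use dependent rounding [10]: there is a random $n$-set $F$ with $\Pr(i\in F)=\chi_i$ and $\Pr(i,j\in F)\le\chi_i\chi_j$ for $i\ne j$. The covariance matrix of its indicator has zero row sums, nonpositive off-diagonal entries and diagonal entries at most $1/4$. Its norm is therefore at most $1/2$. By (7), the resulting Laplacian $\mathcal L$ satisfies

$$0\preceq\mathcal L_\chi\preceq\mathbb E\mathcal L\preceq(p+1)I,\qquad\|\mathbb E\mathcal L-\mathcal L_\chi\|\le(p+1)/m.\tag{8}$$

The same bounds hold for mixtures of different $\chi$. We first analyze *ideal* rounds, in which $\mathcal L$ is replaced by $\mathcal L_\chi$ or by such a mixture.

For a set $K$ of workers, the zero-sum vectors split orthogonally as $\mathcal U\oplus\mathcal W\oplus\mathbb Rv$. Here $\mathcal U$ consists of those supported on $K$, $\mathcal W$ consists of those supported off $K$, and $v=\mathbf 1_K-|K|/m$. Suppose $\chi$ equals $\psi$ on $K$ and $\psi'$ elsewhere. Substituting in (7) shows that these are eigenspaces, with eigenvalues

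$$\Lambda_U=1+(p-1)\psi,\qquad\Lambda_W=1+(p-1)\psi',\qquad\Lambda_v=\Lambda_U+(p+1)\tfrac{|K|}m(\psi-\psi')(2\psi-1).\tag{9}$$

**Step 2: Choosing $K$.** We use the maximum-volume argument behind barycentric spanners [11]. Let $n\ge8d$ and $k=\lfloor n/(8d)\rfloor$. Choose disjoint $k$-sets $B_0,\dots,B_d$ whose mean models $\mu_0,\dots,\mu_d$ maximize $|\det(\mu_1-\mu_0,\dots,\mu_d-\mu_0)|$. Assume for now that the maximum is positive, which holds on a dense set of configurations.

Change basis in $\mathbb R^d$ so that $\mu_j-\mu_0$ is the $j$-th unit vector. This does not change the span $\mathcal Y\subset\mathbb R^m$ of the coordinate vectors.

By maximality, every $k$-set disjoint from the $B_j$ has mean within 1 of $\mu_0$ in each coordinate. So, outside the $B_j$, at most $2dk$ workers differ from $\mu_0$ by more than 1 in some coordinate. Let $K$ consist of these workers and the sets $B_j$. Then $|K|\le4dk\le n/2$.

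Let $z_j$ be the $\mathcal W$-component of the $j$-th coordinate vector, so that $\|z_j\|_\infty\le2$. Put $a_j=\frac mk(\mathbf 1_{B_j}-\mathbf 1_{B_0})\in\mathcal U$ and $A=\sum_{j=1}^dz_j\langle a_j,\cdot\rangle$. The $a_j$ are dual to the coordinate vectors. Hence every $y\in\mathcal Y$ has the form

$$y=cv+u+Au,\qquad c\in\mathbb R,\ u\in\mathcal U.$$

By the singular value decomposition, $A=\sum_jx_j\langle u_j,\cdot\rangle$, where the $u_j$ form an orthonormal basis of the span of the $a_j$ and the vectors $x_j=Au_j\in\mathcal W$ are orthogonal. Each $u_j$ is constant on each $B_l$ and zero elsewhere, so $\|u_j\|_\infty\le\sqrt{m/k}$. Also $\|x_j\|_\infty\le2d\sqrt{2m/k}$. Since $m/k\le16d(p+1)$, both norms are bounded by a constant $C=C(p,d)$.

Fix $0<\zeta\le\frac1{2(p+1)}$, and set $M=1+2dC^2/\zeta^2$ and $\tau_0=3\log M$.

**Step 3: Concentrating the disagreement.** For $T_1=\lceil\tau_0/\alpha\rceil$ rounds take $\psi=0$. Then $\Lambda_U=1$ and $\Lambda_W\ge1+\frac{p-1}{p+1}\ge\frac43$. After these ideal rounds, every vector of $\mathcal Y$ has been mapped to a vector of the form

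$$c'v+u'+\kappa Au',\qquad u'\in\mathcal U,\qquad \kappa=\Big(\frac{1-\alpha\Lambda_W}{1-\alpha}\Big)^{T_1}\le\frac1M.\tag{10}$$

**Step 4: Keeping it concentrated.** Now take $\psi=1-\zeta$. Then $\psi'\in[\frac1{2(p+1)},\frac1{p+1}]$, so all entries of $\chi$ lie in $[\zeta,1-\zeta]$. By (9), the new eigenvalues satisfy $\Lambda_v\ge\Lambda_U\ge(1-\zeta)p$ and $0\le\Lambda_U-\Lambda_W\le p$. Define

$$b=\frac{\Lambda_U-\Lambda_W}{M-1},\qquad\xi_j=u_j+M\kappa x_j,\qquad c_j^2=\frac{d\,b}{2(p+1)(1+M\kappa^2\|x_j\|^2)}.$$

Each $\xi_j$ sums to zero, and $\|c_j\xi_j\|_\infty\le2C\sqrt{d/(2(M-1))}=\zeta$. Thus $\chi\pm c_j\xi_j$ are valid vectors of follower probabilities. In each round choose $j$ and the sign uniformly and independently. By (7), the ideal operator is

$$\mathcal L^*=\mathcal L_\chi+\frac{2(p+1)}d\sum_jc_j^2\,\xi_j\langle\xi_j,\cdot\rangle.$$

Orthogonality and the choice of $b$ give

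$$\mathcal L^*(u_j+\kappa x_j)=(\Lambda_U+b)u_j+(\Lambda_W+Mb)\kappa x_j=(\Lambda_U+b)(u_j+\kappa x_j).$$

The vector $v$ and the vectors of $\mathcal U$ orthogonal to all $u_j$ keep their eigenvalues from (9). Every vector (10) is therefore a combination of eigenvectors of $\mathcal L^*$ with eigenvalues at least $(1-\zeta)p$.

Run this phase for $T_2=\lceil\tau/\alpha\rceil$ rounds. The ideal window of $T=T_1+T_2$ rounds multiplies the norm of every $y\in\mathcal Y$ by at most $e^{-(1-\zeta)p\tau}$.

**Step 5: Actual rounds.** Draw the pools independently in each round. Let $\mathcal L_t$ be the actual Laplacian and $\bar{\mathcal L}_t$ the ideal one. Then

$$y_{t+1}=(I-\alpha\bar{\mathcal L}_t)y_t-\alpha(\mathcal L_t-\mathbb E\mathcal L_t)y_t-\alpha(\mathbb E\mathcal L_t-\bar{\mathcal L}_t)y_t.$$

All actual and ideal rounds are contractions. The middle terms are martingale differences of norm at most $\alpha(p+1)\|y_0\|$, and (8) bounds the last terms. For $y_0\in\mathcal Y$, this gives

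$$(\mathbb E\|y_T\|^2)^{1/2}\le\Big[e^{-(1-\zeta)p\tau}+(p+1)\Big(\alpha\sqrt T+\frac{\alpha T}m\Big)\Big]\|y_0\|.$$

We have $\alpha T\le\tau_0+\tau+2$. For fixed $\zeta$ and $\tau$, the bracket is therefore at most $2e^{-(1-\zeta)p\tau}$ once $\alpha$ is small and $m$ is large.

If the determinant in Step 2 vanishes, use the pools designed for a sufficiently close configuration where it does not. Since all rounds are contractions, summing over the coordinates gives, for every configuration,

$$\mathbb EV_T\le9e^{-2(1-\zeta)p\tau}V_0.$$

Finally, define the rule as follows: at the start of each window, choose the sequence of $T$ follower sets that minimizes $\mathbb EV_T$. This does at least as well as the random sequence above. Since $V_t$ is nonincreasing, for large $\tau$ we obtain

$$r\le\exp\Big(-\alpha\,\frac{(1-\zeta)p\tau-\log3}{\tau_0+\tau+2}\Big).$$

Choose $\zeta$ small and then $\tau$ large, so that the fraction exceeds $p-\epsilon/2$. For sufficiently small $\alpha$, this gives $r\le1-(p-\epsilon)\alpha$. ∎
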